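\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\W{\mathcal{W}}
\def\br{\mathbf{r}}
\def\bb{\mathbf{b}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Queue lengths in a GPS system with general service times]{Joint queue lengths in a non work-conserving Generalized Processor Sharing system with general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two queues share a server under a Generalized Processor Sharing (GPS) rule which need not be work-conserving. Guillemin computed the generating function of the stationary numbers of jobs for Poisson arrivals and exponential service times. For general service times, the exact results known to us concern the workloads. We determine the joint law of the numbers of jobs for independent batch Poisson arrivals, general i.i.d.\ service times and arbitrary positive weights, assuming finite means and a drift condition for stability. When both queues are served without preemption, in an order which ignores service times, we express the joint transform of the numbers of jobs and the residual service times, on the unit torus, by two contour integrals. This extends the Pollaczek--Khinchine formula to coupled queues. When both queues are served in preemptive last-come first-served order, we obtain the generating function by solving further scalar Riemann--Hilbert problems.
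\end{abstract}

\maketitle

\section{Introduction}

Under Generalized Processor Sharing (GPS), the speed at which a queue is served depends on which other queues are occupied. We study the case of two queues, also called the coupled processor model. Queue $\#i$ is served at speed $\phi_i>0$ when both queues are occupied and at speed $1$ when it is the only occupied queue. The system is work-conserving only if $\phi_1+\phi_2=1$. The quantity of interest is the generating function $P(x_1,x_2)=\E(x_1^{N_1}x_2^{N_2})$ of the stationary numbers of jobs.

For Poisson arrivals and exponential service times, $(N_1,N_2)$ is a random walk in the quarter plane, which Fayolle and Iasnogorodski \cite{FI} reduced to a Riemann--Hilbert problem. The work-conserving case is studied in \cite{GP}. The starting point of the present paper is the main theorem of Guillemin \cite[Theorem~1]{G}. For $\phi_1,\phi_2<1$ and $\phi_1+\phi_2>1$, it states that near the origin
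\begin{equation}\label{source}
P(0,y)=P(0,0)\,\frac{\phi_2\varphi_Y(y)-(1-\phi_1)}{\phi_1+\phi_2-1},
\end{equation}
where $\varphi_Y$ is the exponential of an explicit integral, and it gives the meromorphic continuation of this function. This determines $P$.

For general service times, Cohen and Boxma \cite[Chapter~III.3]{CB} found the joint transform of the two \emph{workloads}. Boxma and Ivanovs \cite{BI} extended their solution to independent spectrally positive L\'evy inputs, and Ivanovs \cite{I} deduced stochastic decompositions. Workloads under simultaneous arrivals are treated in \cite{C,BR}, and approximations of mean response times in \cite{OHS}. With exponential service times, a change of variables turns the workload transform into $P$. This fails in general. The pair $(N_1,N_2)$ is no longer Markovian, and its law depends on the order of service inside each queue, whereas the law of the workloads does not. To our knowledge, $P$ has not been computed for general service times.

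We remove the exponential assumption from the result of \cite{G}. We also allow batch arrivals and all positive weights. Service times and batch sizes need only have finite means, and the loads must satisfy the drift condition \eqref{stab} below, which is the condition of \cite{G} for the weights considered there. There are two main results.
\begin{itemize}
\item Theorem~\ref{thm1} applies when both queues are served in first-come first-served (FCFS) order, or in any non-preemptive order which ignores service times. It gives the joint transform of the numbers of jobs and the residual service times for $|x_1|=|x_2|=1$, finitely many values of each $x_i$ excepted. This determines their joint law.
\item Theorem~\ref{thm2} gives $P$ for $|x_1|,|x_2|<1$ when both queues are served in preemptive-resume last-come first-served (LCFS) order.
\end{itemize}

Both formulas are built from the Wiener--Hopf factors of the workload problem. The solution of that problem (Proposition~\ref{work}) is due in substance to \cite{CB,BI}; we include a proof because we need one form valid for all weights. For Theorem~\ref{thm1} we count the arrivals behind the oldest job, as in the distributional Little's law \cite{HN,BN} and its multiclass version \cite{BM}. Those laws do not yield $P$ directly, because jobs of one queue overtake jobs of the other. We therefore tag the oldest batch in \emph{each} queue. While the older of these two batches is present, the other queue evolves as if it were isolated, and this makes the computation possible. For Theorem~\ref{thm2} we use test functions of the whole list of jobs for which the balance equations close.

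Section~\ref{model} presents the model and its balance equations, and Section~\ref{rhp} solves the Riemann--Hilbert problem for the workloads. The two theorems are proved in Sections~\ref{fcfs} and~\ref{lcfs}. Section~\ref{special} treats marginal laws and phase-type service times, and Section~\ref{conclusion} concludes. Stability is proved in the Appendix.

\section{Model description and preliminary results}\label{model}

Throughout, $\{i,j\}=\{1,2\}$, $z^+=\max(z,0)$, and $\ii$ is the imaginary unit. We write $\int_{(\sigma)}$ for an integral along the line $\Re\theta=\sigma$, oriented upwards.

\subsection{Stability condition}

Batches arrive at queue $\#i$ at the points of a Poisson process of rate $\lambda_i>0$. Their sizes are i.i.d., at least $1$, with generating function $g_i$. The service requirements of the jobs of queue $\#i$ are i.i.d.\ and strictly positive. Batch sizes and service requirements have finite means, and all these ingredients are independent. The mean amount of work entering queue $\#i$ per unit of time is $\rho_i$.

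From now on, all amounts of work in queue $\#i$ are divided by $\phi_i$. Set
$$
a_i=\frac{1}{\phi_i}-1>-1,\qquad d_i=1-\frac{\rho_i}{\phi_i},\qquad \eps=\phi_1+\phi_2-1 .
$$
In the new units, a non-empty queue $\#i$ is served at speed $1+a_i\ind_{\{N_j=0\}}$. We denote by $\beta_i$ the Laplace--Stieltjes transform of a service requirement and by $\Sigma_i$ the work in a batch, so that $d_i=1-\lambda_i\E\Sigma_i$. The workload is $W_i$, and $R_i$ is the residual requirement of the job in service, with $R_i=0$ if $N_i=0$. We always assume
\begin{equation}\label{stab}
d_1+a_1d_2^+>0\quad\mbox{and}\quad d_2+a_2d_1^+>0 .
\end{equation}
In particular, at least one $d_i$ is positive. For $\phi_1,\phi_2\le1$ this is the known stability region, see \cite{CB} and \cite[Equation~(4)]{I}. If moreover $\eps>0$, it is equivalent to the condition $\rho_i+(1-\phi_i)\rho_j/\phi_j<1$, $i=1,2$, of \cite{G}. The following result is proved in the Appendix for all positive weights.

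\begin{proposition}\label{stable}
Under Condition~\eqref{stab}, the busy periods of the whole system have finite mean.
\end{proposition}

The system regenerates when it empties. It therefore has a stationary regime, in which $p_0=P(0,0)>0$.

\subsection{Fundamental equation}

The state of a queue is the list $\br=(r_1,\dots,r_n)$ of the residual requirements of its jobs, the first job being in service. An arriving batch is a list $\bb$. It is placed after $\br$ under FCFS and before $\br$ under LCFS. Let $S_z\br$ be the list which remains after $z\geq0$ units of work have been done; it is empty if $z\ge r_1+\dots+r_n$. For a function $h$ of the list, put
$$
\mathcal{D}h(\br)=\frac{d}{dz}h(S_z\br)\Big|_{z=0+},\qquad
\mathcal{L}_ih(\br)=\mathcal{D}h(\br)+\lambda_i\E\big(h(\br')-h(\br)\big),
$$
where $\br'$ is the list after an arrival at queue $\#i$.

Let $h_1,h_2$ be bounded functions of the lists of queues $\#1$ and $\#2$. Suppose that the maps $z\mapsto h_i(S_z\br)$ are continuous and piecewise $C^1$, with derivatives bounded uniformly in $\br$. Dynkin's formula in the stationary regime gives
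\begin{equation}\label{balance}
\sum_{i=1}^2\E\Big(h_j\big(\mathcal{L}_ih_i+a_i\ind_{\{N_j=0\}}\mathcal{D}h_i\big)\Big)=0 .
\end{equation}
For arguments with non-negative real parts, define
\begin{gather*}
\psi_i(\theta)=\theta-\lambda_i\big(1-g_i(\beta_i(\theta))\big),\qquad
F(\theta,\eta)=\E\big(e^{-\theta W_1-\eta W_2}\big),\\
f_i(\theta)=\E\big(e^{-\theta W_i};\,W_i>0,\,W_j=0\big).
\end{gather*}

\begin{lemma}\label{lemfund}
We have
\begin{equation}\label{fund}
\big(\psi_1(\theta)+\psi_2(\eta)\big)F(\theta,\eta)=(\eta-a_1\theta)f_1(\theta)+(\theta-a_2\eta)f_2(\eta)+(\theta+\eta)p_0
\end{equation}
and
\begin{equation}\label{norm}
d_i=p_0+f_j(0)-a_if_i(0).
\end{equation}
The function $f_i$ is square integrable on vertical lines and tends to $0$ as $|\theta|\to\infty$ in the half-plane $\Re\theta\ge0$.
\end{lemma}

\begin{proof}
For $h=e^{-\theta W_i}$ we have $\mathcal{D}h=\theta h\ind_{\{N_i>0\}}$ and $\mathcal{L}_ih=\psi_i(\theta)h-\theta\ind_{\{N_i=0\}}$. Hence \eqref{fund} follows from \eqref{balance}. Setting one variable to $0$ and dividing by the other gives
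$$
\E\Big(e^{-\theta W_i}\big(1+a_i\ind_{\{W_j=0\}}\big);W_i>0\Big)=\lambda_i\frac{1-\E e^{-\theta\Sigma_i}}{\theta}\,\E e^{-\theta W_i}.
$$
Letting $\theta\downarrow0$ yields \eqref{norm}. The right-hand side is the Laplace transform of $z\mapsto\lambda_i\Prob(W_i\le z<W_i+\Sigma_i)$, with $\Sigma_i$ independent of $W_i$. Thus $f_i$ is the Laplace transform of an integrable density bounded by $\lambda_i/(1+a_i)$. The last assertions follow from Plancherel's theorem and the Riemann--Lebesgue lemma.
\end{proof}

To count jobs, fix $|x_i|\le1$ and $\Re s_i\geq0$. Let $\xi_i(\br)=x_i^ne^{-s_ir_1}$ for a list of $n\ge1$ jobs, and let $\xi_i$ vanish on the empty list. For a batch $\bb$ of queue $\#i$, put
$$
\gamma_i(z)=\lambda_i\E\,\xi_i(S_z\bb)\quad(z\ge0),\qquad \gamma_i(z)=0\quad(z<0),
$$
and let $\Gamma_i$ be the Laplace transform of $\gamma_i$. Note that
\begin{equation}\label{gammabound}
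|\gamma_i(z)|\le|x_i|\,\lambda_i\Prob(\Sigma_i>z).
\end{equation}
The $k$th job of a batch of size $n$ contributes $x_i^{n-k+1}\beta_i(\theta)^{k-1}(\beta_i(\theta)-\beta_i(s_i))/(s_i-\theta)$ to $\Gamma_i(\theta)/\lambda_i$. Summing over $k$ and averaging over $n$, we get $\Gamma_i=\Delta_i\Omega_i$, where
\begin{gather}
\Omega_i(\theta)=\frac{x_i}{\beta_i(\theta)-x_i}\cdot\frac{\beta_i(\theta)-\beta_i(s_i)}{s_i-\theta},\qquad u_i=\lambda_i\big(1-g_i(x_i)\big),\label{defOmega}\\
\Delta_i(\theta)=\lambda_i\big(g_i(\beta_i(\theta))-g_i(x_i)\big)=\psi_i(\theta)-\theta+u_i.\label{defDelta}
\end{gather}
Removable singularities are filled in by continuity.

\subsection{Zero pairs of the kernel}

Let $\tau_i$ be the Laplace--Stieltjes transform of the possibly defective busy period of queue $\#i$ served in isolation at unit speed, and put
$$
\Phi_i(q)=q+\lambda_i\big(1-\tau_i(q)\big),\qquad\Re q\ge0 .
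$$
By classical $M/G/1$ theory \cite{T}, $\tau_i(q)=g_i(\beta_i(\Phi_i(q)))$, and $\tau_i(0)=1$ if and only if $d_i\ge0$. Hence
$$
\psi_i(\Phi_i(q))=q,\qquad \Re\Phi_i(q)\ge\Re q,\qquad|\Phi_i(q)-q|\le2\lambda_i,
$$
and $\Phi_i(0)=0$ if and only if $d_i\ge0$. The kernel $\psi_1(\theta)+\psi_2(\eta)$ vanishes at the pairs
\begin{equation}\label{pairs}
(\theta,\eta)=\big(\Phi_1(q),\Phi_2(-q)\big),\qquad q\in\ii\R .
\end{equation}
This parametrization is taken from \cite{CB,BI}.

Let $\W$ be the Wiener algebra of functions $f(q)=f(\infty)+\int_\R e^{-qt}\ell(t)\,dt$ on $\ii\R$, where $\ell\in L^1(\R)$, with norm $|f(\infty)|+\|\ell\|_1$. We denote by $[f]_+$ and $[f]_-$ the parts of the integral over $t>0$ and $t<0$. They extend to the closed right and left half-planes, respectively, as continuous functions which are analytic in the interior and vanish at infinity. Explicitly,
$$
[f]_+(q)=\lim_{T\to\infty}\frac{1}{2\pi}\int_{-T}^T\frac{f(\ii\omega)-f(\infty)}{q-\ii\omega}\,d\omega,\qquad\Re q>0 .
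$$
We use two standard facts. The first is the Wiener--L\'evy theorem (see \cite{K}): if $f\in\W$ and $h$ is analytic near the closure of the range of $f$, then $h\circ f\in\W$. The second is Liouville's theorem in the following form. Suppose two functions are bounded and continuous on the closed right and left half-planes, respectively, are analytic in the interiors, and agree on $\ii\R$. Then both are equal to the same constant.

\begin{lemma}\label{subord}
If $\nu\in L^1(0,\infty)$, then $q\mapsto\int_0^\infty e^{-z\Phi_i(q)}\nu(z)\,dz$ is the Laplace transform of a function on $(0,\infty)$ whose $L^1$ norm is at most $\int_0^\infty e^{-z\Phi_i(0)}|\nu(z)|\,dz$.
\end{lemma}

\begin{proof}
The function equals
$$
\sum_{n\ge0}\tau_i(q)^n\int_0^\infty e^{-qz}e^{-\lambda_iz}\frac{(\lambda_iz)^n}{n!}\nu(z)\,dz .
$$
The $n$th term is the transform of the convolution of an integrable function with a positive measure of mass $\tau_i(0)^n$. Summing the norms gives the bound.
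\end{proof}

Define
$$
\chi_i(q)=1-\lambda_i\int_0^\infty e^{-z\Phi_i(q)}\Prob(\Sigma_i>z)\,dz .
$$
The identity $\psi_i(\Phi_i(q))=q$ reads $\chi_i(q)\Phi_i(q)=q$. If $d_i\geq0$ then $\chi_i(0)=d_i$, and otherwise $\chi_i(0)=0$. With Lemma~\ref{subord}, we obtain
\begin{equation}\label{chi}
\chi_i\in\W,\qquad\chi_i(\infty)=1,\qquad\chi_i(0)=d_i^+,\qquad\Re\chi_i\ge d_i^+ .
\end{equation}

\section{Associated Riemann--Hilbert problem}\label{rhp}

For $q\in\ii\R$, set
$$
k_i(q)=\phi_i\chi_i(q)+(1-\phi_i)\chi_j(-q)=\phi_i\big(\chi_i(q)+a_i\chi_j(-q)\big).
$$
These functions are the coefficients of the Riemann--Hilbert problems below. We first show that they have index $0$.

\begin{lemma}
The function $k_i$ takes no value in $(-\infty,0]$. Its principal logarithm belongs to $\W$ and vanishes at infinity.
\end{lemma}

\begin{proof}
If $a_i\ge0$, or if $q=0$, then $\Re k_i(q)\ge\phi_i(d_i^++a_id_j^+)>0$ by \eqref{chi} and \eqref{stab}. Let $a_i<0$ and $q=\ii\omega\neq0$. Since $\chi_i(q)=q/\Phi_i(q)$,
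$$
\Im k_i(q)=\phi_i\,\omega\left(\frac{\Re\Phi_i(q)}{|\Phi_i(q)|^2}+|a_i|\frac{\Re\Phi_j(-q)}{|\Phi_j(-q)|^2}\right).
$$
This vanishes only if $\tau_i(q)=\tau_j(-q)=1$, and then $k_i(q)=1$. As $k_i(\infty)=1$, the Wiener--L\'evy theorem applies.
\end{proof}

We can therefore define, for $\eps\ne0$,
\begin{equation}\label{defG}
\Lambda_i=\left[\frac{\log k_j(-q)-\log k_i(q)}{\eps}\right]_+,\qquad G_i=\phi_i\,\frac{e^{\eps\Lambda_i}-1}{\eps}.
\end{equation}
For $\eps=0$ we set $\Lambda_i=[(\chi_j(-q)-\chi_i(q))/k_i(q)]_+$ and $G_i=\phi_i\Lambda_i$.

\begin{proposition}[cf.\ \cite{CB,BI}]\label{work}
For $\Re q\ge0$ we have $f_i(\Phi_i(q))=p_0G_i(q)$. For any index $i$ such that $d_i\ge0$,
\begin{equation}\label{p0}
p_0=\phi_j(d_j+a_jd_i)\,e^{-\eps\Lambda_i(0)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $\hat f_i(q)=f_i(\Phi_i(q))/(\phi_ip_0)$. Evaluate \eqref{fund} at \eqref{pairs} for $q\neq0$ and multiply by $\chi_1(q)\chi_2(-q)/(qp_0)$. This gives
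\begin{equation}\label{RH0}
k_1(q)\hat f_1(q)-k_2(-q)\hat f_2(-q)=\chi_2(-q)-\chi_1(q),
\end{equation}
which also holds at $q=0$ by continuity. Observe that $k_2(-q)-k_1(q)=\eps(\chi_2(-q)-\chi_1(q))$, and that the function inside the bracket defining $\Lambda_1$ is equal to $\Lambda_1(q)-\Lambda_2(-q)$. For $\eps\ne0$, Equation~\eqref{RH0} thus becomes
$$
\big(1+\eps\hat f_1(q)\big)e^{-\eps\Lambda_1(q)}=\big(1+\eps\hat f_2(-q)\big)e^{-\eps\Lambda_2(-q)} .
$$
For $\eps=0$ it becomes $\hat f_1(q)-\Lambda_1(q)=\hat f_2(-q)-\Lambda_2(-q)$. By Liouville's theorem both sides equal their limit at infinity, which is $1$ in the first case and $0$ in the second. This proves the first assertion.

By \eqref{norm}, $d_j+a_jd_i=(1+a_j)p_0+(1-a_1a_2)f_i(0)$. We have $1-a_1a_2=\eps/(\phi_1\phi_2)$, and $f_i(0)=p_0G_i(0)$ if $d_i\ge0$. Equation~\eqref{p0} follows.
\end{proof}

\section{Solution for non-preemptive service}\label{fcfs}

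Suppose that service is non-preemptive and that the order of service does not depend on the requirements of the waiting jobs. The requirement of a job can then be drawn when its service starts, so the law of $(N_1,N_2,R_1,R_2)$ is the same for all such orders. We may thus assume FCFS.

In this section $|x_i|=1$, $g_i(x_i)\ne1$ and $\Re s_i\geq0$ for $i=1,2$. The second condition excludes finitely many roots of unity and ensures $\Re u_i>0$. We put $u=u_1+u_2$ and choose
\begin{equation}\label{sigma}
0<\sigma_i<\min(1,\phi_i)\,\Re u_i .
\end{equation}
On a half-plane $\Re\theta\ge\sigma>0$ we have $|\beta_i(\theta)-x_i|\ge1-\beta_i(\sigma)>0$. Hence $\Omega_i$ is analytic there, and
\begin{equation}\label{Obound}
\Omega_i(\theta)=O\big(1/(1+|\theta|)\big).
\end{equation}

Let $(W_1,W_2)$ have the stationary law. Let $X(t)$ be the workload of an isolated unit-speed queue which starts from $X(0)=W_2$ and is fed by an independent copy of the input of queue $\#2$. Define
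$$
U(t)=W_1-\int_0^t\big(1+a_1\ind_{\{X(t')=0\}}\big)dt' .
$$
This process is strictly decreasing, and $U(t)\ge-t/\min(1,\phi_1)$. Call the batch which contains the job in service the \emph{head batch} of a queue. Let $J_i$ be the contribution to $\E(\xi_1\xi_2)$ of the event that the head batch of queue $\#i$ arrived before that of queue $\#j$. Simultaneous arrivals have probability $0$, so $\E(\xi_1\xi_2)=J_1+J_2$.

\begin{lemma}\label{tag}
We have
\begin{align}
\E(\xi_1;N_2=0)&=\int_0^\infty e^{-u_1t}\,\E\big(\gamma_1(-U(t));X(t)=0\big)\,dt,\label{tag1}\\
J_1&=\int_0^\infty e^{-u_1t}\,\E\int_\R e^{-uz}\gamma_1(z-U(t))\,\gamma_2(z-X(t))\,dz\,dt .\label{tag2}
\end{align}
Equation~\eqref{tag1} remains true if the events $\{N_2=0\}$ and $\{X(t)=0\}$ are both removed.
\end{lemma}

\begin{proof}
Tag a batch which joins queue $\#1$, and count time from its arrival. Since arrivals are Poisson, the workloads which it finds have the law of $(W_1,W_2)$ and are independent of the batch and of all later input. As long as the batch is present, queue $\#2$ is served at unit speed. Its workload is then $X(t)$, and queue $\#1$ has received $W_1-U(t)$ units of service by time $t$.

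Since $U$ is strictly decreasing, the tagged batch is the head batch at time $t$ if and only if $0\le-U(t)<\Sigma_1$. It has then received $-U(t)$ units of service. This event does not depend on the later arrivals at queue $\#1$. These are all still present, and the generating function of their number, at $x_1$, is $e^{-u_1t}$. Now write $\xi_1$ as a sum over past batches, in which only the head batch gives a non-zero term. Campbell's formula yields \eqref{tag1}, with or without the condition on queue $\#2$.

For \eqref{tag2}, tag also a batch which joins queue $\#2$ at time $t$, and observe the system at time $t+z$, $z\geq0$. In the isolated queue, this batch is at the head at time $t+z$ if and only if $0\le z-X(t)<\Sigma_2$, where $X(t)$ is the workload which it finds. That queue is then busy during $[t,t+z]$, so that $U(t+z)=U(t)-z$. Hence both tagged batches are head batches of the actual system if and only if
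$$
0\le z-U(t)<\Sigma_1\quad\mbox{and}\quad0\le z-X(t)<\Sigma_2,
$$
and they have then received $z-U(t)$ and $z-X(t)$ units of service. This event does not depend on the arrivals behind the two batches, which contribute the factor $e^{-u_1(t+z)-u_2z}$. We sum over the second batch by Mecke's formula for the Poisson input of queue $\#2$, and over the first as before. The integrand in \eqref{tag2} vanishes for $z<0$ because $X(t)\geq0$. Each sum has at most one non-zero term, of modulus at most $1$, which justifies the use of both formulas.
\end{proof}

For $\Re\theta=\sigma_1$ and $\Re\eta\ge0$, set
\begin{align*}
M(\theta,\eta)&=\int_0^\infty e^{-u_1t}\,\E\big(e^{-\theta U(t)-\eta X(t)}\big)dt,\\
M_0(\theta)&=\int_0^\infty e^{-u_1t}\,\E\big(e^{-\theta U(t)};X(t)=0\big)dt .
\end{align*}
By \eqref{sigma} and the lower bound on $U$, these integrals converge absolutely, uniformly in $\theta$ and $\eta$. For $\Re\theta\le\sigma_i$ we also define
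\begin{equation}\label{defH}
H_i(\theta)=\frac{\theta+\Phi_j(u_i-\theta)+\big(\theta-a_j\Phi_j(u_i-\theta)\big)G_j(u_i-\theta)}{\Phi_j(u_i-\theta)-a_i\theta}.
\end{equation}
The denominator has real part at least $\Re u_i-\sigma_i/\phi_i>0$ and is equal to $-\theta/\phi_i+O(1)$. Thus $H_i$ is analytic in this half-plane and tends to $0$ at infinity.

\begin{lemma}\label{aux}
For $\Re\theta=\sigma_1$ and $\Re\eta\geq0$ we have $M_0(\theta)=O(1/|\theta|)$ and
\begin{gather}
\big(u_1-\theta-\psi_2(\eta)\big)M(\theta,\eta)=F(\theta,\eta)-(\eta-a_1\theta)M_0(\theta),\label{eqM}\\
\Delta_1(\theta)M_0(\theta)=f_1(\theta)+p_0H_1(\theta).\label{eqM0}
\end{gather}
\end{lemma}

\begin{proof}
By Dynkin's formula, $m(t)=\E(e^{-\theta U(t)-\eta X(t)})$ is absolutely continuous and
$$
m'(t)=\big(\theta+\psi_2(\eta)\big)m(t)-(\eta-a_1\theta)\,\E\big(e^{-\theta U(t)};X(t)=0\big).
$$
Since $m(0)=F(\theta,\eta)$, multiplying by $e^{-u_1t}$ and integrating gives \eqref{eqM}. Now take $\eta=\Phi_2(u_1-\theta)$. The left-hand side of \eqref{eqM} vanishes, so
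$$
M_0(\theta)=\frac{F(\theta,\eta)}{\eta-a_1\theta}=O(1/|\theta|).
$$
For this $\eta$ we have $\psi_1(\theta)+\psi_2(\eta)=\Delta_1(\theta)$ by \eqref{defDelta}, and $f_2(\eta)=p_0G_2(u_1-\theta)$ by Proposition~\ref{work}. Dividing \eqref{fund} by $\eta-a_1\theta$ gives \eqref{eqM0}.
\end{proof}

We come to the first main result. The quantities $\Omega_i$, $u_i$, $p_0$ and $H_i$ in it are given in terms of the data by \eqref{defOmega}, \eqref{p0} and \eqref{defH}.

\begin{theorem}\label{thm1}
Assume Condition~\eqref{stab}, and let both queues be served without preemption in an order which ignores service requirements. For $i=1,2$, let $|x_i|=1$, $g_i(x_i)\ne1$, $\Re s_i\ge0$, and let $\sigma_i$ satisfy \eqref{sigma}. Then
\begin{equation}\label{main}
\E\big(x_1^{N_1}x_2^{N_2}e^{-s_1R_1-s_2R_2}\big)=p_0\left(1+\sum_{i=1}^2\frac{1}{2\pi\ii}\int_{(\sigma_i)}\Omega_i(\theta)\Psi_i(\theta)\,d\theta\right),
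\end{equation}
where $u=u_1+u_2$ and
$$
\Psi_i(\theta)=H_i(\theta)+\Omega_j(u-\theta)\left(\Big(u-\frac{\theta}{\phi_i}\Big)H_i(\theta)-u_i\right).
$$
On the boundary,
\begin{equation}\label{mainb}
\E\big(x_i^{N_i}e^{-s_iR_i};N_j=0\big)=p_0\left(1+\frac{1}{2\pi\ii}\int_{(\sigma_i)}\Omega_i(\theta)H_i(\theta)\,d\theta\right).
\end{equation}
All these integrals converge absolutely.
\end{theorem}

\begin{proof}
We start with \eqref{mainb} for $i=1$. By \eqref{tag1}, $\E(\xi_1;N_2=0)=\int_\R\gamma_1(-z)\mu(dz)$, where
$$
\mu(dz)=\int_0^\infty e^{-u_1t}\,\Prob\big(U(t)\in dz,\,X(t)=0\big)\,dt .
$$
The finite complex measure $e^{-\sigma_1z}\mu(dz)$ has Fourier transform $M_0(\sigma_1+\ii\omega)$. This is square integrable by Lemma~\ref{aux}, so the measure has a density in $L^2$. By \eqref{gammabound}, $e^{-\sigma_1z}\gamma_1(z)$ is also in $L^2$. Parseval's formula and \eqref{eqM0} give
$$
\E(\xi_1;N_2=0)=\frac{1}{2\pi\ii}\int_{(\sigma_1)}\Gamma_1M_0\,d\theta=\frac{1}{2\pi\ii}\int_{(\sigma_1)}\Omega_1\,(f_1+p_0H_1)\,d\theta .
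$$
By Lemma~\ref{lemfund} and \eqref{Obound}, $\Omega_1f_1$ is integrable on the line, and it is analytic and $o(1/|\theta|)$ to the right of it. Its integral is therefore $0$. Adding the probability $p_0$ of the empty state proves \eqref{mainb}. The case $i=2$ is symmetric.

We turn to $J_1$ and write $\eta=u-\theta$. By Parseval's formula, for real $U$ and $X$,
$$
\int_\R e^{-uz}\gamma_1(z-U)\gamma_2(z-X)\,dz=\frac{1}{2\pi\ii}\int_{(\sigma_1)}e^{-\theta U-\eta X}\,\Gamma_1(\theta)\Gamma_2(\eta)\,d\theta .
$$
Since $\Gamma_1(\theta)\Gamma_2(\eta)=O(|\theta|^{-2})$, we may insert this in \eqref{tag2} and apply Fubini's theorem:
$$
J_1=\frac{1}{2\pi\ii}\int_{(\sigma_1)}\Omega_1(\theta)\Omega_2(\eta)\,\Delta_1(\theta)\Delta_2(\eta)M(\theta,\eta)\,d\theta .
$$
For $\eta=u-\theta$ we have $u_1-\theta-\psi_2(\eta)=-\Delta_2(\eta)$. Lemma~\ref{aux} therefore gives
$$
\Delta_1(\theta)\Delta_2(\eta)M(\theta,\eta)=p_0(\eta-a_1\theta)H_1(\theta)+D_1(\theta,\eta),
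$$
where $\eta-a_1\theta=u-\theta/\phi_1$ and
$$
D_1(\theta,\eta)=(\eta-a_1\theta)f_1(\theta)-\Delta_1(\theta)F(\theta,\eta).
$$
The symmetric expression for $J_2$ is an integral over $\Re\eta=\sigma_2$, with remainder
$$
D_2(\theta,\eta)=(\theta-a_2\eta)f_2(\eta)-\Delta_2(\eta)F(\theta,\eta).
$$
The substitution $\theta=u-\eta$ turns $\int_{(\sigma_2)}d\eta$ into $\int_{(\Re u-\sigma_2)}d\theta$.

It remains to eliminate the two remainders. The functions $\Omega_1(\theta)\Omega_2(\eta)D_i(\theta,\eta)$ are analytic in the strip $0<\Re\theta<\Re u$ and are $O(1/|\theta|)$ in closed substrips. They are integrable on each vertical line of the strip, by Lemma~\ref{lemfund}, \eqref{Obound} and the Cauchy--Schwarz inequality. Their integrals can thus be moved to a common line. Since $\theta+\eta=u$, we have $\Delta_1(\theta)+\Delta_2(\eta)=\psi_1(\theta)+\psi_2(\eta)$, and the fundamental equation \eqref{fund} becomes
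$$
D_1(\theta,\eta)+D_2(\theta,\eta)=-up_0 .
$$
The remainders hence contribute
$$
-\frac{(u_1+u_2)p_0}{2\pi\ii}\int\Omega_1(\theta)\Omega_2(u-\theta)\,d\theta
$$
to $J_1+J_2$, the integral being taken on any vertical line of the strip. This accounts for the terms $-u_i$ in $\Psi_1$ and $\Psi_2$. The left-hand side of \eqref{main} is $p_0+\sum_i(\E(\xi_i;N_j=0)+J_i)$, so \eqref{main} follows. Each integrand in the statement was obtained as a sum of integrable functions.
\end{proof}

The probabilities $\Prob(N_1=n_1,N_2=n_2)$ are the Fourier coefficients of \eqref{main} for $s_1=s_2=0$. The excluded points form a null set and play no role in this inversion.

\section{Solution for preemptive service}\label{lcfs}

We now assume that both queues are served in preemptive-resume LCFS order. In this section $|x_i|<1$ and $s_i=0$. For $\Re\theta\ge0$, we introduce the test function
$$
v_{i,\theta}(\br)=\int_0^\infty e^{-\theta z}\xi_i(S_z\br)\,dz .
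$$
If $\br$ has $n$ jobs and $z_k=r_1+\dots+r_k$, with $z_0=0$, then
$$
\theta v_{i,\theta}(\br)=\sum_{k=1}^nx_i^{n-k+1}\big(e^{-\theta z_{k-1}}-e^{-\theta z_k}\big).
$$
Consequently,
\begin{equation}\label{vprop}
|\theta v_{i,\theta}|\le\frac{2}{1-|x_i|},\qquad\lim_{\theta\to0}\theta v_{i,\theta}=0,\qquad\lim_{\theta\to+\infty}\theta v_{i,\theta}=\xi_i .
\end{equation}
We have $\mathcal{D}v_{i,\theta}=\theta v_{i,\theta}-\xi_i$, so $v_{i,\theta}$ may be used in \eqref{balance} when $\theta\neq0$. The arrival of a batch $\bb$ with total work $\Sigma_i$ changes $v_{i,\theta}(\br)$ into $x_i^nv_{i,\theta}(\bb)+e^{-\theta\Sigma_i}v_{i,\theta}(\br)$. Since $\lambda_i\E v_{i,\theta}(\bb)=\Gamma_i(\theta)$, it follows that
\begin{equation}\label{Lv}
\mathcal{L}_iv_{i,\theta}=\psi_i(\theta)v_{i,\theta}-\big(1-\Gamma_i(\theta)\big)x_i^{N_i}+\ind_{\{N_i=0\}} .
\end{equation}

Put $c_i(q)=1-\Gamma_i(\Phi_i(q))$. By \eqref{gammabound} and Lemma~\ref{subord}, $1-c_i$ is the Laplace transform of a function on $(0,\infty)$ of norm at most $|x_i|(1-d_i^+)<1$. Thus $1/c_i$ belongs to $\W$ and is bounded and analytic in the right half-plane. As an element of $\W$, it depends analytically on $x_i$. Let $k_i^\pm=\exp[\log k_i]_\pm$, so that $k_i=k_i^+k_i^-$, and define
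\begin{gather*}
A_i=\left[\frac{\chi_j(-q)\big(1+G_j(-q)\big)}{k_i^-(q)c_i(q)}\right]_+,\qquad
C_i=\left[\frac{\chi_j(-q)}{k_i^-(q)c_i(q)}\right]_+,\\
\delta_i=\frac{d_j}{k_i^-(0)}\left(\frac{1}{1-\Gamma_i(0)}-\frac{1}{c_i(0)}\right).
\end{gather*}
Note that $\delta_i=0$ if $d_i\ge0$. Finally, set
\begin{gather}
P_i=p_0\,\frac{A_i(0)+\delta_i\big(1+G_j(0)\big)}{1+a_i\big(1+C_i(0)+\delta_i\big)},\label{defP}\\
V_i(q)=P_i\big(1+a_i+a_iC_i(q)\big)-p_0A_i(q).\label{defV}
\end{gather}
At $x_i=0$ we have $\Gamma_i=0$, $C_i=0$ and $\delta_i=0$, so the denominator in \eqref{defP} equals $1+a_i\ne0$. Hence \eqref{defP} defines a meromorphic function of $x_i$ in the unit disk. The next lemma shows that its singularities are removable. We write $\Theta_i(\theta)=\E(v_{i,\theta};N_j=0)$.

\begin{lemma}\label{lemL}
We have $\E(\xi_i;N_j=0)=P_i$. For $\Re q\ge0$, $q\neq0$,
\begin{equation}\label{Theta}
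\frac{k_i^+(q)\,\Phi_i(q)\,\Theta_i(\Phi_i(q))}{\phi_i\,c_i(q)}=V_i(q).
\end{equation}
\end{lemma}

\begin{proof}
Take $i=1$. Let $y=\E(\xi_1;N_2=0)$ and $Y(\eta)=\E(x_1^{N_1}e^{-\eta W_2})$, and let $V$ be the left-hand side of \eqref{Theta}. By \eqref{vprop} and dominated convergence, $V$ extends to a bounded continuous function on $\Re q\ge0$, analytic in the interior, with $V(+\infty)=(1+a_1)y$.

Apply \eqref{balance} with $h_1=v_{1,\theta}$ and $h_2=e^{-\eta W_2}$. Using \eqref{Lv} and the fact that $v_{1,\theta}$ vanishes on the empty list, we get
\begin{multline}\label{fundL}
\big(\psi_1(\theta)+\psi_2(\eta)\big)\E\big(v_{1,\theta}e^{-\eta W_2}\big)\\
=\big(1-\Gamma_1(\theta)\big)Y(\eta)+(\eta-a_1\theta)\Theta_1(\theta)-\big(p_0+f_2(\eta)-a_1y\big).
\end{multline}
At the pairs \eqref{pairs} with $q\ne0$, the left-hand side vanishes and $\chi_2(-q)(\eta-a_1\theta)=-\theta k_1(q)/\phi_1$. Multiplying by $\chi_2(-q)/(k_1^-(q)c_1(q))$ gives the Riemann--Hilbert problem
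\begin{equation}\label{RH1}
\frac{\chi_2(-q)Y(\Phi_2(-q))}{k_1^-(q)}-V(q)=\frac{\chi_2(-q)\big(p_0(1+G_2(-q))-a_1y\big)}{k_1^-(q)c_1(q)},
\end{equation}
valid on all of $\ii\R$ by continuity. The first term is bounded and analytic in the left half-plane. The right-hand side belongs to $\W$, and its part $[\,\cdot\,]_+$ is $p_0A_1-a_1yC_1$. By Liouville's theorem $V+p_0A_1-a_1yC_1$ is constant. Letting $q\to+\infty$, we obtain
\begin{equation}\label{Vy}
V(q)=y\big(1+a_1+a_1C_1(q)\big)-p_0A_1(q).
\end{equation}

To find $y$, we show that whenever $\Gamma_1(0)\ne1$,
\begin{equation}\label{V0}
V(0)=\delta_1\big(p_0(1+G_2(0))-a_1y\big).
\end{equation}
If $d_1\ge0$, then $\Phi_1(0)=0$, and both sides vanish by \eqref{vprop}. For the other case, set $\eta=0$ in \eqref{fundL} and let $\theta\downarrow0$. As $\psi_1(\theta)/\theta$ stays bounded, \eqref{vprop} gives, whatever the sign of $d_1$,
\begin{equation}\label{margL}
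\big(1-\Gamma_1(0)\big)Y(0)=p_0+f_2(0)-a_1y .
\end{equation}
If $d_1<0$, then $d_2>0$, so that $\Phi_2(0)=0$, $\chi_2(0)=d_2$ and $f_2(0)=p_0G_2(0)$. Substituting \eqref{margL} in \eqref{RH1} at $q=0$ yields \eqref{V0}.

Equations~\eqref{Vy} and \eqref{V0} give $y=P_1$ for $x_1$ outside a discrete subset of the unit disk. Since $y$ is analytic in $x_1$, the lemma follows.
\end{proof}

A further, additive, Riemann--Hilbert problem now gives the joint law.

\begin{theorem}\label{thm2}
Assume Condition~\eqref{stab}, and let both queues be served in preemptive-resume LCFS order. For $|x_1|,|x_2|<1$,
\begin{equation}\label{main2}
P(x_1,x_2)=p_0+\sum_{i=1}^2\big(P_i-[Q_i]_+(0)\big),
\end{equation}
where $p_0$, $P_i$ and $V_i$ are given by \eqref{p0}, \eqref{defP} and \eqref{defV}, and
$$
Q_i(q)=\frac{\phi_i\chi_i(q)V_i(q)}{k_i^+(q)}\left(\frac{1}{c_j(-q)}-1\right).
$$
On the boundary, $P(x_1,0)=p_0+P_1$ and $P(0,x_2)=p_0+P_2$.
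\end{theorem}

\begin{proof}
In view of Lemma~\ref{lemL}, it remains to compute $\E(\xi_1\xi_2)$. Let $Z_i(\theta)=\E(v_{i,\theta}\,\xi_j)$, and apply \eqref{balance} with $h_1=v_{1,\theta}$ and $h_2=v_{2,\eta}$. The terms containing $a_1$ and $a_2$ disappear, because both test functions vanish on the empty list. By \eqref{Lv}, at the pairs \eqref{pairs} with $q\ne0$,
\begin{equation}\label{RH2a}
c_2(-q)Z_1(\theta)+c_1(q)Z_2(\eta)=\big(1-c_2(-q)\big)\Theta_1(\theta)+\big(1-c_1(q)\big)\Theta_2(\eta).
\end{equation}

Put $T_i(q)=qZ_i(\Phi_i(q))/c_i(q)$. Since $q=\chi_i(q)\Phi_i(q)$, \eqref{vprop} shows that $T_i$ extends to a bounded continuous function on $\Re q\ge0$, analytic in the interior, with $T_i(+\infty)=\E(\xi_1\xi_2)$. Moreover $T_i(0)=0$, because $\chi_i(0)=0$ or $\Phi_i(0)=0$. By \eqref{Theta},
$$
Q_i(q)=\frac{q\,\Theta_i(\Phi_i(q))}{c_i(q)}\left(\frac{1}{c_j(-q)}-1\right),
$$
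so $Q_i(0)=0$ for the same reason. From its definition, $Q_i$ belongs to $\W$ and vanishes at infinity.

Multiplying \eqref{RH2a} by $q/(c_1(q)c_2(-q))$ gives
$$
T_1(q)-T_2(-q)=Q_1(q)-Q_2(-q),\qquad q\in\ii\R .
$$
By Liouville's theorem, $T_1(q)-[Q_1]_+(q)+[Q_2]_-(-q)$ is constant on $\Re q\geq0$. Comparing its values at $+\infty$ and at $0$, we find
$$
\E(\xi_1\xi_2)=-[Q_1]_+(0)+[Q_2]_-(0).
$$
Finally $[Q_2]_-(0)=-[Q_2]_+(0)$, since $Q_2(0)=0$.
\end{proof}

\section{Marginal laws and special cases}\label{special}

The law of one queue length is a classical one-dimensional expression plus a correction proportional to $a_i$. The constant $\Prob(N_i=0)$ which appears in it is given by Proposition~\ref{work} and \eqref{norm}. It equals $p_0(1+G_j(0))$ if $d_j\ge0$, and $d_i+a_ip_0G_i(0)$ if $d_i\ge0$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm1},
$$
\E\big(x_i^{N_i}\big)=\Prob(N_i=0)\frac{(1-x_i)\beta_i(u_i)}{\beta_i(u_i)-x_i}+\frac{a_ip_0}{2\pi\ii}\int_{(\sigma_i)}\frac{x_i(1-\beta_i(\theta))}{\beta_i(\theta)-x_i}\,\frac{H_i(\theta)}{u_i-\theta}\,d\theta .
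$$
Under the assumptions of Theorem~\ref{thm2},
$$
\big(1-\Gamma_i(0)\big)\E\big(x_i^{N_i}\big)=\Prob(N_i=0)-a_iP_i .
$$
\end{corollary}

\begin{proof}
The second formula is \eqref{margL}. For the first, take $i=1$ and $s_1=0$. By \eqref{eqM}, $M(\theta,0)=(F(\theta,0)+a_1\theta M_0(\theta))/(u_1-\theta)=O(1/|\theta|)$. The last assertion of Lemma~\ref{tag}, Parseval's formula and \eqref{eqM0} give, as in the proof of \eqref{mainb},
$$
\E\xi_1=\frac{1}{2\pi\ii}\int_{(\sigma_1)}\Omega_1(\theta)\,\frac{\Delta_1(\theta)F(\theta,0)+a_1\theta f_1(\theta)+a_1p_0\theta H_1(\theta)}{u_1-\theta}\,d\theta .
$$
The first two terms of the numerator are analytic and $o(|\theta|)$ to the right of the line. Closing the contour there, they contribute
$$
\Omega_1(u_1)\big(\psi_1(u_1)F(u_1,0)+a_1u_1f_1(u_1)\big)=u_1\Omega_1(u_1)\Prob(N_1=0),
$$
by \eqref{fund}. Adding $\Prob(N_1=0)$ gives the result.
\end{proof}

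For phase-type service times, the integrals in \eqref{main} reduce to finite sums.

\begin{corollary}
In Theorem~\ref{thm1}, let $s_1=s_2=0$. Assume that $\beta_1$ and $\beta_2$ are rational and that the roots of the equations $\beta_i(\theta)=x_i$ are simple. Then
$$
P(x_1,x_2)=p_0\left(1+\sum_{i=1}^2\ \sum_{\theta:\,\beta_i(\theta)=x_i}\frac{x_i(1-x_i)}{\theta\,\beta_i'(\theta)}\,\Psi_i(\theta)\right).
$$
\end{corollary}

\begin{proof}
The function $\Psi_i$ is analytic for $\Re\theta\le\sigma_i$ and tends to $0$ at infinity there, by \eqref{Obound} and the properties of $H_i$. The rational function $\Omega_i(\theta)=x_i(1-\beta_i(\theta))/(\theta(\beta_i(\theta)-x_i))$ is $O(1/|\theta|)$ at infinity. Its poles are the roots of $\beta_i(\theta)=x_i$, which lie in $\Re\theta\le0$. Close the contour to the left.
\end{proof}

Two known cases are recovered. If service times are exponential, then $F(\theta,\eta)=P(\beta_1(\theta),\beta_2(\eta))$. For $\eps\neq0$, Proposition~\ref{work} then reads
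$$
P(0,y)=p_0\,\frac{\phi_2e^{\eps\Lambda_2(q)}-(1-\phi_1)}{\eps},\qquad y=\beta_2(\Phi_2(q)),
$$
which is \eqref{source} with $e^{\eps\Lambda_2(q)}$ in the role of $\varphi_Y(y)$.

If $\phi_1=\phi_2=1$, then $p_0=d_1d_2$, $G_j=1/\chi_j-1$ and
$$
\Psi_i(\theta)=\frac{u_i}{u_i-\theta}\big(1+u_j\Omega_j(u-\theta)\big).
$$
The integrals in \eqref{main} add up to residues at $\theta=u_i$, and the right-hand side becomes $\prod_id_i(1+u_i\Omega_i(u_i))$. This is the product of the Pollaczek--Khinchine formulas of two independent queues.

\section{Conclusion}\label{conclusion}

The joint law of the numbers of jobs in a two-queue GPS system can be computed without the exponential assumption, whether or not the system is work-conserving. Under Condition~\eqref{stab}, finite means suffice. Non-preemptive service requires one integration beyond the workload factors, and preemptive LCFS service requires additive decompositions built on the same factors. We have not treated processor sharing inside each queue, systems in which only one queue is preemptive, or tail asymptotics like those obtained in \cite{G} for exponential service times.

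\appendix

\section{Proof of the stability condition}

We prove Proposition~\ref{stable} by gluing two linear Lyapunov functions, as is usual for random walks in the quarter plane \cite{FMM}. The workload pair is a Markov process whose law does not depend on the order of service. Let $m(w)$ be its mean drift at $w=(w_1,w_2)$. In the open quadrant, $m=(-d_1,-d_2)$. On the $i$th axis $\{w_i>0,w_j=0\}$, $m_i=-d_i-a_i$ and $m_j=1-d_j$.

Put $b_i=\min(a_i,0)$ if $d_i>0$, and $b_i=a_i$ otherwise. Then $-1<b_i\le a_i$, and \eqref{stab} gives $d_i+b_id_j>0$. At most one $b_i$ is positive, so there are $\kappa_1,\kappa_2>0$ with $\kappa_i>\kappa_jb_j$ for $i=1,2$. Let $\ell_i(w)=\kappa_i(w_i+b_iw_j)$. In the open quadrant and on the $i$th axis,
$$
\nabla\ell_i\cdot m\le-\kappa_i(d_i+b_id_j)<0 .
$$
Furthermore $\max(\ell_1,\ell_2)\ge0$ on the quadrant, and $\ell_i-\ell_j\to\infty$ along the $i$th axis.

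Choose a smooth convex function $\zeta$ with $\zeta(z)=z^+$ for $|z|\ge1$. For $L>0$, set
$$
\ell=\ell_2+L\,\zeta\big((\ell_1-\ell_2)/L\big)\ge\max(\ell_1,\ell_2)\ge0 .
$$
The gradient of $\ell$ is a convex combination of $\nabla\ell_1$ and $\nabla\ell_2$, and it equals $\nabla\ell_i$ far enough along the $i$th axis. Hence $\nabla\ell\cdot m\le-2\alpha$ outside a compact set $\mathcal{K}_L$, where $\alpha>0$ does not depend on $L$. The gradient is bounded uniformly in $L$ and has Lipschitz constant $O(1/L)$. The generator applied to $\ell$ therefore differs from $\nabla\ell\cdot m$ by at most a constant times $\sum_i\E(\Sigma_i\min(1,\Sigma_i/L))$, which tends to $0$ as $L\to\infty$. Fix $L$ such that this difference is at most $\alpha$. By Dynkin's formula, the mean time to reach $\mathcal{K}_L$ from $w$ is at most $\ell(w)/\alpha$.

The speeds are bounded below, so there is $t_0$ such that the system, started in $\mathcal{K}_L$, empties by time $t_0$ if no batch arrives. This event has probability $e^{-(\lambda_1+\lambda_2)t_0}$. The mean of $\ell$ at time $t_0$ is bounded over starting points in $\mathcal{K}_L$. Repeating the trial after each return to $\mathcal{K}_L$, we see that the mean time to empty from $w$ is $O(1+w_1+w_2)$. Since $\E\Sigma_i<\infty$, a busy period has finite mean. \qed

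\end{document}
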